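# Limits on the Control Effort Saved by Quaternion-Equilibrium Selection During Optimally Flown Maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switching attitude controller can save effort by steering a flyer to the farther of the two quaternions that represent its target. We determine how large this saving can be when the reference is constant, the three-axis torque is unconstrained, the maneuver ends at rest at a prescribed time, and both options are flown with the least possible effort. For *root-mean-square* (RMS) torque, the nearer quaternion costs at most 5 times as much as the farther one, for every inertia matrix and initial state. The saving therefore never exceeds 80%. If the torque is measured in the norm defined by the inverse inertia, the best constant is exactly $2+\sqrt3$, a saving of 73.2%, and every spherical or prolate axisymmetric body attains it. The bound $2+\sqrt3$ also holds for unweighted RMS torque from all states of spherical bodies, where it is sharp, and from all yaw states of physical axisymmetric bodies. For the inertia-weighted fuel and peak torque, the best constants over all bodies are $3$ and $2+\sqrt5$. Last, every rigid body has a state from which more than 54% of the RMS torque is saved.

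## I. Introduction

Consider a small flyer that is turning quickly when it is told to face a new direction. It can brake and turn back, or it can keep turning and arrive from the other side. In quaternion coordinates, these options end at antipodal points that describe the same attitude [1]. The customary choice is the nearer point, which ignores the angular velocity. Gonçalves, Bena, and Pérez-Arancibia [2] base the choice on the difference of two Lyapunov functions instead. In the yaw tests in which the two choices differed, their quadrotor used about 53% less RMS torque than with a shorter-path benchmark. This result invites a question about the selection itself: how much can the right choice be worth?

Several selection methods are available. In [3], [4], rules are extracted from simulations; in [5], [6], [7], hybrid laws account for the angular velocity; and in [8], the costs of both options are predicted in flight, which reduced a different figure of merit by about 60%. These works evaluate particular feedback laws. A comparison of that kind mixes the value of the choice with the inefficiency of the laws, because a wasteful benchmark can inflate the saving arbitrarily. Exact least efforts are known for stopping a rigid body when the final attitude is free [9], [10]. With the final attitude prescribed, the problem is related to Riemannian cubics [11] and has no known general closed-form solution. We know of no earlier bound on the ratio between the least efforts of the two options.

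Here, we bound this ratio without solving either optimal control problem. Given any maneuver to the farther quaternion, we construct a maneuver to the nearer one that takes the same time. The resulting constants do not depend on the inertia, the initial state, or the horizon. We then prove that certain single-axis maneuvers are optimal among all three-axis maneuvers, which shows that the inertia-weighted constants cannot be lowered. For unweighted RMS torque and general inertia, we place the best constant in $[2+\sqrt3,\,5]$ but do not determine it.

The proofs draw on four known ideas: norm invariance of Euler's equations [9]; retiming of trajectories [12]; the symmetry of half-turns, which also appears in the study of cut loci [13]; and the isoperimetric bound on holonomy [14], [15].

Section II defines the model and the performance problem. Section III proves the upper limits, and Section IV constructs the examples. Section V evaluates the results at the initial conditions tested in [2]. Section VI draws conclusions.

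***Notation:***

1. $\mathcal S^3$ is the set of unit quaternions, $\otimes$ is their product, and $\mathbf 1$ is the identity. The scalar part of $q$ is $m$.
2. $Z(\psi)=[\cos\frac\psi2\;\,0\;\,0\;\,\sin\frac\psi2]^\top$ is the rotation by $\psi$ about the third axis. It has period $4\pi$.
3. $|\cdot|$ is the Euclidean norm, $\|\cdot\|_p$ is the norm of $L^p(0,1)$, and $(x)_+=\max\{x,0\}$.
4. For an inertia matrix $J$, $|\omega|_J=(\omega^\top J\omega)^{1/2}$ and $|\tau|_*=(\tau^\top J^{-1}\tau)^{1/2}$.

## II. Attitude Dynamic Model and Performance Problem

### A. Rigid-Body Attitude Dynamics

The attitude $q\in\mathcal S^3$, angular velocity $\omega$, and torque $\tau$ satisfy

$$
\dot q=\tfrac12\,q\otimes\begin{bmatrix}0\\ \omega\end{bmatrix},\qquad J\dot\omega=\tau-\omega\times J\omega, \tag{1}
$$

where $J$ is symmetric and positive definite, and $\omega$ and $\tau$ are written in the body frame $\{b_1,b_2,b_3\}$. We use three properties of (1).

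*Norm invariance.* With $h=J\omega$, we have $\frac{d}{dt}|\omega|_J^2=2\omega^\top\tau$ and $\frac{d}{dt}|h|^2=2h^\top\tau$. Hence, almost everywhere,

$$
\Big|\frac{d}{dt}|\omega|_J\Big|\le|\tau|_*,\qquad \Big|\frac{d}{dt}|h|\Big|\le|\tau|. \tag{2}
$$

*Retiming.* If $q(s)$ solves (1) with torque $\tau(s)$, then $q(s(t))$ solves (1) with

$$
\tilde\omega=\dot s\,\omega(s),\qquad \tilde\tau=\ddot s\,h(s)+\dot s^2\,\tau(s). \tag{3}
$$

The rate $\dot s$ may have either sign. We apply (3) only when the original motion is torque-free or $s$ is piecewise polynomial.

*Reflection.* Multiplying a solution on the left by a constant unit quaternion leaves $\omega$ and $\tau$ unchanged. If $a\in\mathcal S^3$ has zero scalar part, then $a^{-1}=-a$. Therefore, if a path $q$ joins $a$ to $-\mathbf 1$, the path $a^{-1}\otimes q$, traversed backward, joins $a$ to $+\mathbf 1$.

### B. Performance Problem

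The reference is constant, and we choose the inertial frame so that it is represented by $\pm\mathbf 1$. We fix the sign of the initial quaternion $q_0$ so that $m(0)\ge0$. The shorter-path rule then selects $+\mathbf 1$.

For $\sigma=\pm$, a *$\sigma$-maneuver* is a solution of (1) on $[0,T]$, with integrable torque, that starts at $(q_0,\omega_0)$ and ends at $(\sigma\mathbf 1,0)$. Rescaling time multiplies all efforts by a common factor. We therefore set $T=1$ and replace $\omega_0$ by $T\omega_0$. The efforts considered are

$$
\Gamma=\big\|\,|\tau|\,\big\|_2,\qquad W_p=\big\|\,|\tau|_*\big\|_p,\quad 1\le p\le\infty .
$$

The first is the RMS figure of merit used in [2]. For a spherical body, $\Gamma$ and $W_2$ are proportional.

Let $\Gamma_\sigma$ and $W_{p,\sigma}$ be the infima over all $\sigma$-maneuvers. Any controller that brings the body to rest at the target at time $T$ spends at least $\min\{\Gamma_+,\Gamma_-\}$, however often it switches. For $\Gamma_+>0$, we accordingly define the *ideal saving* as $1-\min\{\Gamma_+,\Gamma_-\}/\Gamma_+$, and likewise for $W_p$. The baseline in this definition selects the nearer quaternion at the initial time and keeps that selection.

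### C. The Double Integrator

Let $F_p(x,v)$ be the infimum of $\|\ddot\xi\|_p$ over scalar motions with $\xi(0)=x$, $\dot\xi(0)=v$, and $\xi(1)=\dot\xi(1)=0$. For $u=\ddot\xi$, these constraints read

$$
\int_0^1u\,dt=-v,\qquad \int_0^1\big(t-\tfrac12\big)u\,dt=x+\tfrac v2=:y .
$$

Thus $F_p(x,v)=G_p(y,v)$ for a norm $G_p$ on $\mathbb R^2$. The substitutions $u(t)\mapsto\pm u(1-t)$ show that $G_p$ is even in each argument, and hence nondecreasing in $|y|$. Impulses at the endpoints, affine inputs, and bang-bang inputs respectively give the standard values

$$
G_1=\max\{|v|,2|y|\},\qquad G_2=\sqrt{v^2+12y^2},\qquad G_\infty=2|y|+\sqrt{v^2+4y^2}. \tag{4}
$$

Define the worst penalty for moving away from the target rather than toward it:

$$
C_p=\max_{\substack{x,v\ge0\\(x,v)\neq0}}\frac{F_p(x,v)}{F_p(x,-v)}=\max_{\substack{x,v\ge0\\(x,v)\neq0}}\frac{G_p(x+v/2,\,v)}{G_p(x-v/2,\,v)}. \tag{5}
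$$

If $v>2x$, raising $x$ to $v/2$ does not decrease the ratio. By homogeneity, the maximum is therefore attained with $x=\pi$ and $0\le v\le2\pi$. In this range, (4) gives the following.

- For $p=1$, the ratio is $(2x+v)/\max\{v,2x-v\}$, which is largest at $v=x$.
- For $p=2$, its square is $(12x^2+4v^2+12xv)/(12x^2+4v^2-12xv)$. Since $12x^2+4v^2\ge8\sqrt3\,xv$, it is largest at $v=\sqrt3\,x$.
- For $p=\infty$, its logarithm is $\operatorname{arsinh}(2x/v+1)-\operatorname{arsinh}(2x/v-1)$, which is largest at $v=2x$.

Consequently,

$$
C_1=3,\qquad C_2=2+\sqrt3,\qquad C_\infty=2+\sqrt5 . \tag{6}
$$

## III. Upper Limits on the Saving

### A. Inertia-Weighted Torque

The first proposition shows that, for the weighted efforts, no rigid body is worse than the double integrator.

**Proposition 1.** *For every $J$, every initial state with $m(0)\ge0$, and every $p\in[1,\infty]$,*

$$W_{p,+}\le C_p\,W_{p,-}.$$

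*Proof.* Give $\mathcal S^3$ the Riemannian metric with length $\int|\omega|_J\,dt$, and let $d$ be its distance. The geodesics are the torque-free motions, and compactness provides a minimizing geodesic between any two points. Every path from $q_0$ to $-\mathbf 1$ meets the set $m=0$. Reflecting the remainder of the path gives a path of equal length to $+\mathbf 1$. Hence $d(q_0,\mathbf 1)\le d(q_0,-\mathbf 1)$.

First, take any $(-)$-maneuver, with effort $W_p$. Put $v=|\omega_0|_J$ and $x=\int_0^1|\omega|_J\,dt$. Then $x>0$ and $x\ge d(q_0,\mathbf 1)$. The remaining length $\int_t^1|\omega|_J$ is an admissible scalar motion for $F_p(x,-v)$, so (2) gives

$$
W_p\ge F_p(x,-v). \tag{7}
$$

Next, let $\xi$ be any admissible motion for $F_p(x,v)$, and let $t_1$ be the first zero of $\dot\xi$. Since $\xi(t_1)\ge x>0$, we have $t_1<1$. On $[0,t_1]$, follow the unit-speed geodesic that leaves $q_0$ in the direction of $\omega_0$, with arc length $s=\xi(t)-x$. This phase is empty if $v=0$. It ends at rest at a point $q_1$ with

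$$
\ell:=d(q_1,\mathbf 1)\le\big(\xi(t_1)-x\big)+d(q_0,\mathbf 1)\le\xi(t_1).
$$

Because the body is at rest, it can leave $q_1$ in any direction. Let $\gamma:\mathbb R\to\mathcal S^3$ be a unit-speed geodesic with $\gamma(0)=\mathbf 1$ and $\gamma(\ell)=q_1$. On $[t_1,1]$, follow $\gamma(s)$ with $s=\ell\,\xi(t)/\xi(t_1)$.

The two phases form a $(+)$-maneuver. Along a unit-speed geodesic, $\tau=0$ and $|h|_*=1$. Thus (3) gives $|\tilde\tau|_*=|\ddot s|\le|\ddot\xi|$ in both phases. Taking the infimum over $\xi$ and using (5) and (7),

$$
W_{p,+}\le F_p(x,v)\le C_pF_p(x,-v)\le C_pW_p .
$$

The infimum over $(-)$-maneuvers completes the proof. $\square$

### B. Unweighted RMS Torque

For $\Gamma$, the argument above fails. The natural length is now $\int|h|\,dt$, and its shortest paths are generally not torque-free. Equivalence of norms gives only $\Gamma_+\le(2+\sqrt3)\sqrt\kappa\,\Gamma_-$, where $\kappa$ is the condition number of $J$. To remove the dependence on $\kappa$, we build the new maneuver from the given one.

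**Proposition 2.** *For every $J$ and every initial state with $m(0)\ge0$,*

$$\Gamma_+\le5\,\Gamma_- .$$

*Proof.* Take a $(-)$-maneuver $q(s)$, $s\in[0,1]$, with $E=\int_0^1|\tau|^2ds<\infty$. Choose $c\in[0,1)$ such that $a=q(c)$ has zero scalar part, and put $\beta=1-c$. Since $h(1)=0$, (2) implies

$$
|h(s)|\le\int_s^1|\tau|,\qquad |h(s)|^2\le(1-s)\int_s^1|\tau|^2. \tag{8}
$$

On any interval where the retiming $s(t)$ is polynomial, expanding (3) and using $\frac{d}{ds}|h|^2=2h^\top\tau$ yields

$$
|\tilde\tau|^2=\dot s^4|\tau|^2+\frac{d}{dt}\big(\dot s\,\ddot s\,|h|^2\big)-\dot s\,s^{(3)}|h|^2, \tag{9}
$$

where $h$ and $\tau$ are evaluated at $s(t)$.

We construct a $(+)$-maneuver with two legs. The first lasts $T_1=c+0.3\beta$ and ends at rest at $a$. The second lasts $1-T_1=0.7\beta$ and ends at rest at $\mathbf 1$. Let $E_1$ and $E_2$ be the integrals of $|\tilde\tau|^2$ over these legs.

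*Second leg.* Follow $a^{-1}\otimes q(s)$ while $s$ decreases from $1$ to $c$. This motion starts at $a$, and it starts at rest because $\omega(1)=0$. Use $\dot s=-2$ for a time $0.3\beta$, which brings $s$ to $s_1=c+0.4\beta$. Then use $\ddot s=5/\beta$ for a time $0.4\beta$, which ends with $s=c$ and $\dot s=0$.

During the deceleration, $\dot s^2=4\eta$, where $\eta=(s-c)/(0.4\beta)\in[0,1]$. Hence $|\dot s|^3\le8\eta$. By (9) and (8),

$$
\begin{aligned}
E_2&\le8\int_{s_1}^1|\tau|^2ds+\int_c^{s_1}8\eta\,|\tau|^2ds+\frac{10}{\beta}|h(s_1)|^2\\
&\le14\int_{s_1}^1|\tau|^2ds+\int_c^{s_1}8\eta\,|\tau|^2ds .
\end{aligned}\tag{10}
$$

*First leg when $c\ge0.3\beta$.* Follow $q(s)$ with $\dot s=1$ until $s_0=c-0.3\beta$. Then use $\ddot s=-1/(0.6\beta)$ for a time $0.6\beta$. The body stops at $a$ at time $T_1$. By (9) and (8),

$$
E_1\le\int_0^c|\tau|^2ds+\frac{|h(s_0)|^2}{0.6\beta}\le\int_0^c|\tau|^2ds+\frac{13}{6}E .
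$$

Together with (10), this gives $E_1+E_2\le(14+\frac{13}6)E\le25E$.

*First leg when $c<0.3\beta$.* For this leg only, replace the motion beyond $s=c$ by its torque-free continuation. With $\lambda=c/T_1\in[0,\frac12)$ and $z=t/T_1$, set

$$
s=T_1\big[z(1-z)^2+\lambda z^2(3-2z)\big],\qquad \dot s=(1-z)\big(1-(3-6\lambda)z\big).
$$

Then $s(0)=0$, $\dot s(0)=1$, $s(T_1)=c$, and $\dot s(T_1)=0$. Moreover,

$$
|\dot s|\le1,\qquad -\ddot s(0)=\frac{4-6\lambda}{T_1}\le\frac{40}{3},\qquad s^{(3)}=\frac{6-12\lambda}{T_1^2}>0,
$$

where we used $T_1\ge0.3$.

The function $s$ increases and then, possibly, decreases to $c$. It therefore traverses $[0,c)$ only once, and the torque $\tau(s)$ vanishes during the overshoot. The last term of (9) integrates to $-s^{(3)}\int_0^c|h|^2ds\le0$. Consequently,

$$
E_1\le\int_0^c|\tau|^2ds+\frac{40}{3}|h(0)|^2. \tag{11}
$$

Define $\mu(s)$ to be $1$ on $[0,c)$, $8\eta$ on $[c,s_1)$, and $14$ on $[s_1,1]$. Adding (10) and (11) gives

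$$
E_1+E_2\le\int_0^1\mu|\tau|^2ds+\frac{40}{3}|h(0)|^2. \tag{12}
$$

The function $1/(25-8\eta)$ is convex, so its mean on $[0,1]$ is at most $\frac12(\frac1{25}+\frac1{17})$. Thus

$$
\int_0^1\frac{ds}{25-\mu}\le\frac c{24}+\beta\Big[0.2\Big(\frac1{25}+\frac1{17}\Big)+\frac{0.6}{11}\Big]<\frac3{40},
$$

because $c+\beta=1$ and the bracket is smaller than $0.0744$. By (8) and the Cauchy–Schwarz inequality,

$$
|h(0)|^2\le\frac3{40}\int_0^1(25-\mu)|\tau|^2ds .
$$

Substitution into (12) gives $E_1+E_2\le25E$.

In both cases $\Gamma_+^2\le25E$, and the infimum over $(-)$-maneuvers proves the claim. $\square$

## IV. Maneuvers That Reach the Limits

### A. Yaw States of Axisymmetric Bodies

To prove that a saving is achievable, we must exclude cheap three-axis routes to $+\mathbf 1$. Let $J=\operatorname{diag}(J_1,J_1,J_3)$ and $j=J_3/J_1$. The body is prolate if $j<1$ and spherical if $j=1$. Every physical axisymmetric body has $j\le2$.

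A *yaw state* is $q_0=Z(\psi_0)$, $\omega_0=vb_3$, with $|\psi_0|\le\pi$ and $v\in\mathbb R$. Define

$$
y_+=\operatorname{dist}\big(\psi_0+\tfrac v2,\;4\pi\mathbb Z\big),\qquad y_-=\operatorname{dist}\big(\psi_0+\tfrac v2,\;2\pi+4\pi\mathbb Z\big).
$$

Note that $y_++y_-=2\pi$. We also use the fact that a path from $Z(\psi)$ to $Z(\psi')$, with $|\psi-\psi'|\le2\pi$, has $\int|\omega|\,dt\ge|\psi-\psi'|$.

**Proposition 3.** *For every yaw state of an axisymmetric body and $\sigma=\pm$,*

$$
v^2+12\min\Big\{y_\sigma,\frac{2\pi}{j^2}\Big\}^2\le\frac{\Gamma_\sigma^2}{J_3^2}\le v^2+12y_\sigma^2. \tag{13}
$$

*The same bounds hold for $W_{2,\sigma}^2/J_3$ with $j$ in place of $j^2$. In particular, for $j\le1$, pure-yaw maneuvers are globally optimal for both efforts.*

*Proof.* Pure-yaw motion obeys $J_3\ddot\psi=\tau_3$, so the upper bound follows from (4).

For the lower bound, take any $\sigma$-maneuver and write

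$$
r=\sqrt{\omega_1^2+\omega_2^2},\qquad L=\int_0^1r\,dt,\qquad \Theta(t)=\int_0^t\omega_3 .
$$

By (1), $J_3\dot\omega_3=\tau_3$ and $J_1|\dot r|\le(\tau_1^2+\tau_2^2)^{1/2}$. Also, $r(0)=r(1)=0$. The definition of $G_p$ gives

$$
\|\dot\omega_3\|_p\ge G_p\big(\Theta(1)-\tfrac v2,\,v\big),\qquad \|\dot r\|_p\ge G_p(L,0). \tag{14}
$$

Choose $\alpha\in[-2\pi,2\pi]$ such that $Z(\psi_0+\Theta(1)+\alpha)=\sigma\mathbf 1$, and put $A=|\alpha|$. The angle $\alpha$ is the part of the yaw produced by tilting. By the definition of $y_\sigma$,

$$
\big|\Theta(1)-\tfrac v2\big|\ge(y_\sigma-A)_+ . \tag{15}
$$

We next show that

$$
L^2\ge A(4\pi-A). \tag{16}
$$

This is the classical isoperimetric inequality for holonomy [14], [15], and we include the short argument. For any absolutely continuous $\phi$ with $\phi(0)=0$, the curve $q\otimes Z(\phi-\Theta)$ has angular speed $(r^2+\dot\phi^2)^{1/2}$. It joins $Z(\psi_0)$ to $Z(\psi_0+\alpha+\phi(1))$. If $L=0$, taking $\phi=0$ shows that $A=0$. Otherwise, take $\dot\phi=\pm(2\pi-A)r/L$, with the sign of $\alpha$ (either sign if $\alpha=0$). The curve then joins antipodal points, so $L^2+(2\pi-A)^2\ge4\pi^2$. This is (16).

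Combining (14)–(16) for $p=2$ gives

$$
\frac{\Gamma^2}{J_3^2}\ge v^2+12\Big[(y_\sigma-A)_+^2+\frac{A(4\pi-A)}{j^2}\Big].
$$

Let $y=\min\{y_\sigma,2\pi/j^2\}$. The bracket does not increase when we replace $y_\sigma$ by $y$ and then $A$ by $\min\{A,y\}$. For $0\le A\le y$, it equals

$$
y^2+A\Big[\frac{4\pi-A}{j^2}+A-2y\Big].
$$

The last factor is affine in $A$. It is nonnegative at $A=0$ and at $A=y$, because $y\le2\pi/j^2$ and $y\le2\pi$. This proves (13).

For $W_2^2/J_3$, the coefficient of $L^2$ is $12/j$ instead of $12/j^2$, and the rest of the argument is unchanged. $\square$

### B. Sharpness of the Constants

**Proposition 4.**

*(a) For every axisymmetric body with $j\le1$, the yaw state $\psi_0=\pi$, $v=\sqrt3\,\pi$ satisfies*

$$\frac{\Gamma_+}{\Gamma_-}=\frac{W_{2,+}}{W_{2,-}}=2+\sqrt3 .$$

*(b) For every $p\in[1,\infty]$, no constant smaller than $C_p$ makes Proposition 1 true for all physical bodies.*

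*(c) For every axisymmetric body with $j\le2$ and every yaw state, $\Gamma_+\le(2+\sqrt3)\,\Gamma_-$.*

*Proof.* (a) Here $y_\pm=\pi\pm\sqrt3\,\pi/2$. Proposition 3 gives both ratios as $G_2(y_+,v)/G_2(y_-,v)$, which equals $C_2$.

(b) Take $J=\operatorname{diag}(1/j,1/j,1)$ and $\psi_0=\pi$. Choose $v\in[0,2\pi]$ so that $(\pi,v)$ attains the maximum in (5). Then $y_\pm=\pi\pm v/2$, and pure-yaw motion gives $W_{p,\pm}\le G_p(y_\pm,v)$.

Put $M=G_p(y_+,v)+1$, and consider a $(+)$-maneuver with $W_p\le M$. Since $|\dot r|\le\sqrt j\,|\tau|_*$, we have $L\le\|\dot r\|_1\le\sqrt j\,M$. By (16), $A\le jM^2/(2\pi)$. Since $|\dot\omega_3|\le|\tau|_*$, (14) and (15) yield

$$
W_{p,+}\ge G_p\Big(\big(y_+-\tfrac{jM^2}{2\pi}\big)_+,\,v\Big).
$$

The right side tends to $G_p(y_+,v)$ as $j\to0$. Hence $W_{p,+}/W_{p,-}\to C_p$.

(c) Note that $2\pi/j^2\ge\pi/2$. If $y_-\ge\pi/2$, then $y_+\le3\pi/2$, and (13) gives

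$$
\frac{\Gamma_+^2}{\Gamma_-^2}\le\frac{v^2+27\pi^2}{v^2+3\pi^2}\le9 .
$$

If $y_-<\pi/2$, then (13) gives $\Gamma_+/\Gamma_-\le G_2(y_+,v)/G_2(y_-,v)$. By Proposition 3, the right side is $W_{2,+}/W_{2,-}$ for a spherical body in the same state. By Proposition 1, it is at most $2+\sqrt3$. $\square$

The tie at $\psi_0=\pi$ in part (a) is inessential, since the ratios converge to $2+\sqrt3$ as $\psi_0\uparrow\pi$. Also, reversing $v$ in that example exchanges $y_+$ and $y_-$. For these bodies, every deterministic rule that makes its initial selection from the attitude alone therefore loses a factor of $2+\sqrt3$ at some state. By Proposition 1, the shorter-path rule has the best worst case among such rules for $W_2$.

### C. Arbitrary Bodies

A substantial saving is available without any symmetry.

**Proposition 5.** *Every inertia matrix, with condition number $\kappa$, admits a state with $m(0)\geq0$ at which*

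$$
\frac{\Gamma_+^2}{\Gamma_-^2}\ge\frac{16+75\,(1+0.8/\kappa)^2}{19}.
$$

*At this state, the ideal RMS saving exceeds 54%, and it exceeds 65% if $\kappa\le2$.*

*Proof.* Let $b_3$ be a principal axis with the smallest moment, and scale that moment to $1$. Take $q_0=Z(\pi)$ and $\omega_0=vb_3$, with $v=8\pi/5$. Rotation about $b_3$ alone gives

$$
\Gamma_-^2\le v^2+12(\pi/5)^2=\tfrac{76}{25}\pi^2 .
$$

Now take a $(+)$-maneuver with rotation matrix $R(t)$, and let $e=[0\;0\;1]^\top$. The inertial angular momentum $H=RJ\omega$ satisfies $\dot H=R\tau$. Write $H=v(1-t)e+w$, so that $w(0)=w(1)=0$. Applying (4) to the scalar motion $\int_t^1|w|$ gives

$$
\Gamma^2=v^2+\int_0^1|\dot w|^2dt\ge v^2+12\Big(\int_0^1|w|\,dt\Big)^2. \tag{17}
$$

The inertial angular velocity is $KH$, where $K=RJ^{-1}R^\top$ has its eigenvalues in $[1/\kappa,1]$. The curve $Z\big(-v(t-t^2/2)\big)\otimes q$ therefore has angular speed

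$$
|KH-v(1-t)e|\le|w|+(1-1/\kappa)\,v(1-t).
$$

This curve joins $Z(\pi)$ to $Z(-v/2)$, so its speed integrates to at least $\pi+v/2$. It follows that

$$
\int_0^1|w|\,dt\ge\pi+\frac{v}{2\kappa}=\pi\Big(1+\frac{0.8}{\kappa}\Big),
$$

and (17) proves the inequality. Its right side exceeds $91/19$ for all $\kappa$ and is at least $163/19$ for $\kappa\le2$. These values give the stated percentages. $\square$

## V. Results for the Tested Initial Conditions

The two controllers in [2] selected different equilibria at three initial conditions, and effort was measured over $T=3$ s. Table I evaluates (13) at these conditions, with $v$ equal to $T$ times the initial yaw rate.

In each row $y_-<\pi/2$, so the pure-yaw $(-)$-maneuver is globally optimal for every axisymmetric body with $j\le2$. The fourth column is therefore an upper bound on the ideal saving for all such bodies, and it is exact when $j\le1$. In the last two rows, the cheapest pure-yaw route to $+\mathbf 1$ continues forward to $\psi=4\pi$. The fifth column instead compares with the optimal pure-yaw reversal to $\psi=0$.

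**Table I.** RMS savings at the initial conditions tested in [2].

| Yaw rate, $\psi_0$ | $y_+$ | $y_-$ | Bound on ideal saving | Saving over optimal reversal |
|---|---|---|---|---|
| 2 rad/s, 150° | 5.618 | 0.665 | 68.4% | 68.4% |
| 3 rad/s, 120° | 5.972 | 0.311 | 59.8% | 63.1% |
| 4 rad/s, 100° | 4.821 | 1.462 | 36.7% | 55.7% |
| Mean | | | 55.0% | 62.4% |

The benchmark in [2] changes its selection whenever $m$ changes sign, whereas our baseline keeps its initial selection. The first row shows that large savings do not depend on this difference. There, the optimal reversal is

$$
\psi(t)=(1-t)^2\big(\psi_0+(2\psi_0+v)t\big),
$$

which peaks at $178.8^\circ$. The selected quaternion thus remains the nearer one throughout. For a spherical body, this maneuver is globally optimal among $(+)$-maneuvers, and the other selection still saves 68.4%.

The table does not bound the measured figure of 53%, which compares two fixed-gain laws that are not effort-optimal and converge only asymptotically. For maneuvers that end at rest at time $T$, the implication is as follows. Suppose that a benchmark spends at most $\rho\Gamma_+$, with $\rho\ge1$. By Proposition 2, no competing controller can save more than the fraction $1-1/(5\rho)$ of its effort. From yaw states of physical axisymmetric bodies, Proposition 4(c) lowers this limit to $1-(2-\sqrt3)/\rho$. Savings above 80% and 73.2%, respectively, are possible only if the benchmark flies its own selection inefficiently.

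## VI. Conclusions

We bounded the value of selecting a quaternion equilibrium for optimally flown, fixed-time maneuvers to rest with unconstrained torque. For every rigid body, the largest ideal saving in RMS torque lies between 54% and 80%. For inertia-weighted RMS torque, the limit over all bodies is exactly $\sqrt3-1\approx73.2\%$. The same value is the exact limit for the unweighted RMS torque of a spherical body, and it is an upper bound for yaw states of physical axisymmetric bodies. We have not determined whether the constant 5 in Proposition 2 can be lowered to $2+\sqrt3$. By Proposition 4(a), it cannot be lowered further than that.
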